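# An elementary convergence proof for the primal-dual integral method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hichert, Hoffmann, Phú and Reinhardt proved superlinear convergence of their primal-dual integral method for a Lipschitz function on a convex body in $\mathbb R^n$ whose maximum is negative and whose level sets have measure zero. We derive their estimate, with the same constant, from two facts: a mean value does not exceed the maximum, and a homothety of ratio $t$ multiplies volumes by $t^n$. No conjugate function or derivative is used. The levels converge with R-order at least $1+1/n$, and they also converge $n$-step Q-superlinearly. For $n\ge2$ an example shows that fewer than $n$ steps do not suffice.

**Keywords:** global optimization, integral method, level set method, superlinear convergence.

**Mathematics Subject Classification:** 90C26, 65K05.

## 1 Introduction and historical remarks

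Let $D\subset\mathbb R^n$ be a compact convex set with diameter $d$ and Lebesgue measure $\mu(D)>0$. For $f:D\to\mathbb R$ we write

$$\alpha^*=\operatorname{ess\,sup}f,\qquad \alpha_*=\operatorname{ess\,inf}f,\qquad [f\ge\alpha]=\{x\in D\mid f(x)\ge\alpha\},\qquad m(\alpha)=\mu[f\ge\alpha],$$

and we define $[f=\alpha]$ in the same way. Our standing assumption is

**(A)** $f$ is Lipschitzian with constant $L$, $\ \alpha^*<0$, and $\mu[f=\alpha]=0$ for all $\alpha\in[\alpha_*,\alpha^*]$.

The integral method of Chew and Zheng [1] approaches $\alpha^*$ by replacing a level $\alpha$ with the mean value of $f$ over $[f\ge\alpha]$. Phú and Hoffmann [5] treated this step as Newton's method for a convex volume function $F$. Its convergence is typically only linear (see [2] and [3, Section 3.2]). Hichert, Hoffmann, Phú and Reinhardt [3] obtained a faster **primal-dual method (PDM)** by applying Newton's method to the Fenchel conjugate $F^c$. Their main result [3, Theorem 14] says that, under (A), its levels $\alpha_k$ converge superlinearly to $\alpha^*$ and satisfy

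$$m(\alpha_{k+1})<C\,m(\alpha_k)^{\frac{n+1}{n}},\qquad C=\frac{Ld}{|\alpha^*|\,\mu(D)^{1/n}}. \tag{1}$$

The proof in [3] is the only earlier one known to us. It establishes strict convexity and differentiability of $F^c$ and identifies **PDM** with the Newton iteration for $F^c$. It then converts a volume bound of Zabinsky and Smith [7] into a Hölder estimate for $(F^c)'$, and finally estimates an integral remainder.

We show that one line of the algorithm can replace this passage through the conjugate. The dual update prescribes the quotient $m(\alpha_{k+1})/m(\alpha_k)$ in terms of a mean value of $f$, and that mean value is at most $\alpha^*$. The resulting inequality, (6) below, also occurs in dual notation inside the computation in [3], and it is akin to Schaible's error estimate for Dinkelbach's algorithm [6]. Our point is that it can be read off the algorithm directly. The only other ingredient is the volume bound of [7], whose short proof we include.

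Two points in the statement of the theorem need care.

* The notion of superlinear convergence is not specified in [3]. What is proved there is (1), which gives Q-superlinear convergence of the measures and R-superlinear convergence of the levels (see [4, Chapter 9] for this terminology). We prove both, and in addition $(\alpha^*-\alpha_{k+n})/(\alpha^*-\alpha_k)\to0$. For $n\geq 2$ the one-step quotient need not tend to zero, so that reading of the theorem would be false.
* Estimate (1) holds for all $k\ge1$. It also holds for $k=0$ if $\alpha_0\ge\alpha_*$, in particular for the start $\alpha_0=f(x_0)$ of the dual method on which the proof in [3] is based. For lower starting levels it can fail at $k=0$.

Section 2 recalls the algorithm, and Section 3 contains the whole convergence proof. Section 4, which that proof does not use, gives examples for the two points above and for the exponent in (1).

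## 2 The primal-dual method (PDM)

Every neighbourhood of a point of $D$ contains a small homothetic copy of $D$ lying in $D$. Since $f$ is continuous, it follows that $\alpha^*=\max f$ and $\alpha_*=\min f$. The function $m$ is nonincreasing, and it is continuous because its jump at $\alpha$ is $\mu[f=\alpha]=0$. Moreover, $m(\alpha)>0$ for $\alpha<\alpha^*$, and $m(\alpha^*)=0$.

The **volume function** of [5] is

$$F(\alpha)=\int_{[f\ge\alpha]}(f(x)-\alpha)\,d\mu(x).$$

Under (A) the sets $[f\ge\alpha]$ and $[f>\alpha]$ have the same measure. Hence Algorithm 5 of [3], to which Theorem 14 there refers, takes the following form. We omit the stopping rule.

**Algorithm 1. (PDM)**

**Initialization:** Take $\alpha_0<\alpha^*$ and set $u_0=-m(\alpha_0)$.

**Iteration** ($k=0,1,2,\dots$):

1. primal step: $\tilde\alpha_{k+1}=\alpha_k+F(\alpha_k)/m(\alpha_k)$;
2. dual update: $u_{k+1}=(1-\tilde\alpha_{k+1}/\alpha_k)\,u_k$;
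3. primal update: $\alpha_{k+1}=\max\{\alpha\mid m(\alpha)=-u_{k+1}\}$.

By the definition of $F$, the number $\tilde\alpha_{k+1}$ is the mean value of $f$ over $[f\ge\alpha_k]$. With $C$ as in (1), we abbreviate

$$m_k=m(\alpha_k),\qquad \varepsilon_k=\frac{\alpha^*-\alpha_k}{|\alpha^*|},\qquad \delta_k=C\,m_k^{1/n}.$$

Thus $\varepsilon_k$ is the relative error of the $k$-th level.

## 3 Superlinear convergence of PDM

**Theorem 1.** *Assume* (A). *For each $\alpha_0<\alpha^*$, Algorithm 1 is well defined, the levels $\alpha_k$ increase strictly to $\alpha^*$, and $\delta_k\to0$. For all $k\ge1$, and also for $k=0$ if $\alpha_0\ge\alpha_*$, estimate* (1) *holds together with*

$$\varepsilon_k\le\delta_k,\qquad \delta_{k+1}<\delta_k^{1+1/n}, \tag{2}$$

$$\varepsilon_{k+n}<\delta_k\,\varepsilon_k. \tag{3}$$

**Remark 1.** Choose $K\ge1$ with $\delta_K<1$. Then (2) gives $\varepsilon_{K+j}\le\delta_K^{(1+1/n)^j}$ for all $j\geq 0$, so the levels converge superlinearly with R-order at least $1+1/n$. By (3) they converge $n$-step Q-superlinearly. For $n=1$ this is ordinary Q-superlinear convergence.

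**Lemma 2** (cf. [7, Lemma 5.2])**.** *Assume* (A). *For $\alpha\in[\alpha_*,\alpha^*]$ we have*

$$\frac{\alpha^*-\alpha}{|\alpha^*|}\le C\,m(\alpha)^{1/n}. \tag{4}$$

**Proof.** Let $f(x^*)=\alpha^*$ and put $t=(\alpha^*-\alpha)/(Ld)$. Since $0<\alpha^*-\alpha_*\le Ld$, we have $t\in[0,1]$. The set $x^*+t(D-x^*)$ lies in $D$ by convexity. Its points are within distance $td$ of $x^*$, so $f\ge\alpha^*-Ltd=\alpha$ on it. Hence $m(\alpha)\ge t^n\mu(D)$, which is (4). ∎

**Proof of Theorem 1.** Suppose that $\alpha_k<\alpha^*$ and $u_k=-m_k$, as is the case for $k=0$. The mean value $\tilde\alpha_{k+1}$ lies in $(\alpha_k,\alpha^*]$, and $\alpha^*<0$. The dual update therefore gives

$$0<\frac{-u_{k+1}}{m_k}=\frac{\tilde\alpha_{k+1}-\alpha_k}{|\alpha_k|}\le\frac{\alpha^*-\alpha_k}{|\alpha_k|}=\frac{\varepsilon_k}{1+\varepsilon_k}<1. \tag{5}$$

As $m$ is continuous and nonincreasing with $m(\alpha^*)=0$, the level $\alpha_{k+1}$ exists, lies in $(\alpha_k,\alpha^*)$ and satisfies $u_{k+1}=-m_{k+1}$. By induction, the algorithm is well defined and $\varepsilon_k$ decreases strictly. Now (5) yields

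$$m_{k+1}<\varepsilon_k\,m_k. \tag{6}$$

It also yields $m_{k+1}\le m_k\,\varepsilon_0/(1+\varepsilon_0)$. Hence $\delta_k\to0$, and $m_1<\mu(D)$, which implies $\alpha_1>\alpha_*$.

For every $k$ in the statement we thus have $\alpha_k\ge\alpha_*$, and Lemma 2 gives $\varepsilon_k\le\delta_k$. In particular $\alpha_k\to\alpha^*$. Inserting this bound in (6), we get

$$m_{k+1}<\delta_k\,m_k,$$

which is (1). Taking $n$-th roots and multiplying by $C$ completes (2). Finally, $n$ applications of (6) give $m_{k+n}<\varepsilon_k^n\,m_k$, whence $\varepsilon_{k+n}\le\delta_{k+n}<\varepsilon_k\delta_k$. ∎

**Remark 2.** Algorithm 4 of [3] takes the larger of $\tilde\alpha_{k+1}$ and the level from Step 3 as $\alpha_{k+1}$, and then sets $u_{k+1}=-m(\alpha_{k+1})$. This can only decrease $m_{k+1}$, and $\tilde\alpha_{k+1}<\alpha^*$ because $\mu[f=\alpha^*]=0$. So Theorem 1 holds for that algorithm too, with the same proof.

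**Remark 3.** Suppose in addition that $c_1\varepsilon_k^{n/p}\le m_k\le c_2\varepsilon_k^{n/p}$ for large $k$, with positive constants $c_1,c_2,p$. This is the behaviour at a unique strict maximizer of order $p$ (cf. [3, Proposition 5 and Remark 6]). Then (6) gives $\varepsilon_{k+1}<(c_2/c_1)^{p/n}\varepsilon_k^{1+p/n}$ for large $k$, so the levels have Q-order at least $1+p/n$.

## 4 Examples and sharpness

We denote the coordinates of $x$ by $x^1,\dots,x^n$. Steps 1–3 of Algorithm 1 combine to

$$m(\alpha_{k+1})=F(\alpha_k)/|\alpha_k|. \tag{7}$$

**Example 1.** Let $D=[0,1]^n$ and $f(x)=-1-\max_j x^j$. For $r\in[0,1]$ we have $m(-1-r)=r^n$ and $F(-1-r)=r^{n+1}/(n+1)$. By (7),

$$m_{k+1}=\frac{m_k^{1+1/n}}{(n+1)|\alpha_k|}\qquad(k\ge1),$$

where $|\alpha_k|\to1$. Hence the exponent in (1) cannot be increased.

**Example 2.** Let $D=[0,1]$, $f(x)=-2-x$, $L=1$ and $\alpha_0=-10$. Then $C=1/2$, $m_0=1$, $\tilde\alpha_1=-5/2$ and $m_1=3/4$. So (1) fails for $k=0$, and the restriction on that index in Theorem 1 cannot be dropped.

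The next result shows that the number of steps in (3) is optimal.

**Proposition 3.** *For each $n\ge2$ there is a function $f$ on $D=[0,\frac12]^n$ satisfying* (A) *such that Algorithm 1, started at $\alpha_0=\alpha_*$, gives*

$$\varepsilon_{k+n-1}/\varepsilon_k\to1$$

*as $k\to\infty$ through the multiples of $n$. In particular, $\limsup_{k\to\infty}\varepsilon_{k+1}/\varepsilon_k=1$.*

**Proof.** We prescribe the upper level sets $[0,r_i]^n$ of the iterates and then construct $f$. Let $r_0=1/2$, and for $k=0,n,2n,\dots$ put

$$r_{i+1}=r_k^{n+1}r_i\quad(k\le i\le k+n-2),\qquad r_{k+n}=r_k^{n}\,r_{k+n-1}.$$

The quotients $q_i=(r_{i+1}/r_i)^n$ are then

$$q_i=r_k^{n^2+n}\quad(k\le i\le k+n-2),\qquad q_{k+n-1}=r_k^{n^2}=r_{k+n-1}. \tag{8}$$

Consequently $r_{i+1}\le r_i/2$ and $q_i\le r_i$ for all $i$.

Define $\psi$ on $[0,\frac12]$ by $\psi(0)=0$ and $\psi(r_i)=r_{i+1}^n$, and let it be an affine function of $r^{n+1}$ on each interval $[r_{i+1},r_i]$. Its slope with respect to $r^{n+1}$ on that interval is

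$$b_i=\frac{r_{i+1}^n-r_{i+2}^n}{r_i^{n+1}-r_{i+1}^{n+1}},\qquad\text{and}\qquad \frac{q_i}{2r_i}\le b_i\le\frac{2q_i}{r_i}\le2. \tag{9}$$

Since $q_i\le r_i$, the bound $0\le\psi(r)\le r^{n+1}$ holds at the nodes, and hence everywhere. In particular $\psi(r)\le r^n/2$. Therefore the function

$$g(r)=\frac{\psi'(r)}{r^n-\psi(r)}\qquad\text{satisfies}\qquad (n+1)b_i\le g(r)\le2(n+1)b_i\quad\text{on }(r_{i+1},r_i). \tag{10}$$

It follows that $h(r)=\exp\int_0^r g(s)\,ds$ is strictly increasing and Lipschitzian, with $1\le h\le e^{2(n+1)}$. Put

$$f(x)=-h\big(\max_j x^j\big).$$

Then (A) holds, $\alpha^*=-1$, and $m(-h(r))=r^n$.

The function $h\psi$ is Lipschitzian, and the definition of $g$ gives $(h\psi)'(s)=s^nh'(s)$ almost everywhere. Integration by parts thus yields

$$F(-h(r))=\int_0^r\big(h(r)-h(s)\big)\,ns^{n-1}\,ds=\int_0^r s^nh'(s)\,ds=h(r)\psi(r).$$

By (7), the level $-h(r_i)$ is followed by the level whose upper level set has measure $\psi(r_i)=r_{i+1}^n$. Since $\alpha_0=\alpha_*=-h(r_0)$, we obtain $\alpha_i=-h(r_i)$ for all $i$.

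By (9), (10) and $r_i/2\le r_i-r_{i+1}\le r_i$, the increment

$$\varepsilon_i-\varepsilon_{i+1}=\int_{r_{i+1}}^{r_i}h(s)g(s)\,ds$$

lies between $q_i/B$ and $Bq_i$, where $B$ depends only on $n$. For a multiple $k$ of $n$, (8) now gives

$$\varepsilon_k-\varepsilon_{k+n-1}\le(n-1)B\,r_k^{n^2+n},\qquad \varepsilon_{k+n-1}\ge r_k^{n^2}/B.$$

Hence $1\le\varepsilon_k/\varepsilon_{k+n-1}\le1+(n-1)B^2r_k^n$, and the right-hand side tends to $1$. The last assertion follows from $\varepsilon_{k+n-1}\le\varepsilon_{k+1}<\varepsilon_k$. ∎

## 5 Conclusions

Under (A), the convergence theorem for **PDM** comes down to the inequalities $m_{k+1}<\varepsilon_km_k$ and $\varepsilon_k\le Cm_k^{1/n}$. The first bounds a mean value by the maximum, and the second compares an upper level set with a shrunken copy of $D$. The Fenchel conjugate explains how the method was found, but its analysis does not require it. Like the theorem in [3], these results concern the exact iteration and not its Monte Carlo implementation.
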